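\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\Exp}{\mathrm{E}}
\newcommand{\Order}{\mathrm{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\RE}{\mathop{\mathrm{Re}}}
\newcommand{\IM}{\mathop{\mathrm{Im}}}
\newcommand{\osc}{\mathrm{osc}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Monte Carlo Method \\
for Calculating the Shapley-Shubik Power Index \\
in Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time needed to approximate the Shapley-Shubik index of all players of a weighted majority game within total variation distance $\varepsilon$.
Given the sorted list of weights and their sum $W$, our Monte Carlo algorithm does this in time $\varepsilon^{-1}\log^{\Order(1)}(W/\varepsilon)$, for every quota and every number $n$ of players.
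It samples players instead of permutations, and for large $n$ it reads only a small part of the list.
The bound is optimal up to the logarithmic factors when $n\geq 1/\varepsilon$, since every algorithm must then read $\Omega(1/\varepsilon)$ weights.
We also show that deterministic algorithms must read $\Omega(1/\varepsilon^2)$ weights in the worst case. \\
keywords: weighted majority game, Shapley-Shubik index, Monte Carlo algorithm, sublinear time, stratified sampling
\end{abstract}

\section{Introduction}

A voter's share of the votes can be very different from that voter's share of the power.
The index of Shapley and Shubik~\cite{SS} (S-S index) measures power by the probability of casting the deciding vote when the voters arrive in random order.
We consider {\em weighted majority games}, in which $n$ players have integer weights with sum $W$, and a coalition wins when its weight reaches a quota $q$.
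The players may be very numerous, as the shareholders of a company are.

Exact calculation of the S-S index in these games is $\#$P-complete~\cite{DP}.
The known exact methods take exponential time~\cite{KW} or pseudo-polynomial time~\cite{Uno,KT}; see~\cite{MM} for a survey.
Approximation by random sampling goes back to Mann and Shapley~\cite{MS}, and its sample size was analyzed in~\cite{Bachrach,Castro}.

Ushioda, Tanaka and Matsui~\cite{UTM} studied the error of the whole vector of indices.
They sorted the players by weight and used the resulting monotonicity to improve permutation sampling.
Their algorithm attains total variation distance $\varepsilon$ with $\Order(n''/\varepsilon^2)$ permutations, where $n''$ is the number of distinct weights.
For the maximum error over the players, their number of permutations does not depend on $n$ at all.
However, each permutation takes linear time to process, and the rate $1/\varepsilon^2$ remains.
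This leaves two questions.
Can the {\em running time} be freed from $n$?
And what is the correct dependence on $\varepsilon$?

We answer both.
For sorted weights with known sum, time $\widetilde{\Order}(1/\varepsilon)$ suffices, where $\widetilde{\Order}$ hides powers of $\log(W/\varepsilon)$.
No algorithm is faster when $n\geq1/\varepsilon$, apart from these factors.
The output divides the players into $\widetilde{\Order}(1/\varepsilon)$ intervals and gives one value for each.
Since the index is discontinuous in the weights, rounding the weights does not give such a result.
Our main step is a stability theorem for sampling: for suitably chosen intervals, we may give all players of an interval the weight of one random member.
The error is then inversely proportional to the number of intervals, and not to its square root.

The closest algorithmic work is that of Chen, Ma, Mao and Zhang~\cite{CMMZ} on counting knapsack solutions.
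They estimate a {\em single} threshold probability, for independent items or for a random subset of given size, to additive error $\varepsilon$ in time nearly $n+1/\varepsilon$.
Section~\ref{sec:few} uses three devices that appear in their paper: smooth windows at dyadic scales, a random period, and an entire-function expansion of the characteristic function.
(For the use of power sums in such products, see also~\cite{JW,KT}.)
Applying their estimate to each player and each coalition size would cost a factor polynomial in $n$.
What we add in that section is control of the sum of all $n$ errors without this factor.
To our knowledge, the stability theorem, the sublinear algorithm and the lower bounds are new.

Section~\ref{sec:notation} fixes the notation.
Section~\ref{sec:few} gives an algorithm for games with few distinct weights (Algorithm~B1).
Section~\ref{sec:ours} proves the stability theorem and gives the main algorithm (Algorithm~B2).
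Section~\ref{sec:lower} proves the lower bounds.
Table~\ref{tab} compares the results.

\begin{table}[htb]
\caption{Time for total variation distance $\varepsilon$, with constant success probability.}\label{tab}
\begin{center}
\begin{tabular}{|l|l|}
\hline
Method & Time \\ \hline
Plain permutation sampling, as analyzed in~\cite{UTM} & $\Order(n^2/\varepsilon^2)$ \\
Algorithm~A2 of~\cite{UTM} & $\Order(nn''/\varepsilon^2)$ \\
Exact calculation~\cite{KT} (arithmetic operations) & $\Order(nq\log q)$ \\ \hline
Algorithm~B2, sorted weights (Theorem~\ref{main}) & $\widetilde{\Order}(1/\varepsilon)$ \\
Algorithm~B2, unsorted weights (Corollary~\ref{unsorted}) & $\widetilde{\Order}(n+1/\varepsilon)$ \\ \hline
Any algorithm, $n\geq 1/\varepsilon$ (Theorem~\ref{lower}) & $\Omega(1/\varepsilon)$ \\
Any deterministic algorithm, worst case (Theorem~\ref{lower}) & $\Omega(1/\varepsilon^2)$ \\ \hline
\end{tabular}
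\end{center}
\end{table}

\section{Notations and Definitions}\label{sec:notation}

Let $N=\{1,\ldots,n\}$, and let $[q;w_1,\ldots,w_n]$ be a game with positive integer weights.
We write $w(S)=\sum_{i\in S}w_i$ and $W=w(N)$, and the quota is an integer with $1\leq q\leq W$.
The S-S index $\varphi_i$ is the probability that, in a uniformly random ordering of $N$, the accumulated weight first reaches $q$ at player $i$.
The total variation distance between $\widehat\varphi$ and $\varphi$ is $\frac12\|\widehat\varphi-\varphi\|_1$.

\begin{assumption}\label{sorted}
We have $w_1\geq\cdots\geq w_n$.
An algorithm receives $n$, $q$ and $W$, and has random access to the weights.
\end{assumption}

\noindent
The same order is assumed in~\cite{UTM}.
Without it, even locating a dictator requires reading $\Omega(n)$ weights.

An integer $K\geq2$ controls the accuracy, and $L=\lceil\log_2(2WK)\rceil$.
Note that $n\leq W$.
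The symbol $\Order(\cdot)$ hides absolute constants, and $A\lesssim B$ means $A\leq CL^CB$ for an absolute constant $C$.
The imaginary unit is $\ii$.

\paragraph{Two halves of the index.}
Let $S_p$ contain each player independently with probability $p$.
For a function $f$ on $\mathbb R$, put
\[
\partial_if(p)=\Exp\bigl[f(w(S_p\cup\{i\}))-f(w(S_p\setminus\{i\}))\bigr].
\]
Let $\theta_q$ be the indicator of $[q,\infty)$.
Owen's formula~\cite{Owen} states that $\varphi_i=\int_0^1\partial_i\theta_q(p)\,dp$.
Fix a nonincreasing $C^4$ function $\chi$ that equals $1$ on $[0,1/3]$, is a polynomial on $[1/3,2/3]$, and satisfies $\chi(p)+\chi(1-p)=1$.
Define
\[
T_i[f]=\int_0^{2/3}\chi(p)\,\partial_if(p)\,dp,\qquad H_i(q;w)=T_i[\theta_q].
\]
Taking complements gives $\partial_i\theta_q(1-p)=\partial_i\theta_{W+1-q}(p)$.
Hence
\begin{equation}\label{halves}
\varphi=H(q;w)+H(W+1-q;w).
\end{equation}
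Expanding the definition over the membership of $i$ and $j$ gives, for $w_i\geq w_j$,
\begin{equation}\label{swap}
\partial_i\theta_q(p)-\partial_j\theta_q(p)=\Pr\bigl[q-w_i\leq w(S_p\setminus\{i,j\})<q-w_j\bigr].
\end{equation}
This is the analytic form of the swapping injection of~\cite{UTM}.
Thus $H_1\geq\cdots\geq H_n\geq0$, equal weights have equal values, and $\sum_iH_i\leq1$.

\paragraph{Scales.}
Let $b$ be the hat function supported on $[1/4,1]$ with peak $b(1/2)=1$, so that $\sum_{a\in\mathbb Z}b(2^at)=1$ for $t>0$.
Put
\[
g(y)=\frac1\pi\int_{1/4}^1b(t)\frac{\sin ty}{t}\,dt,\qquad
f_\Delta(y)=g\Bigl(\frac{y-q+1/2}{\Delta}\Bigr).
\]
We have $g(y)=\Order(|y|)$.
Two integrations by parts show that $g$, $g'$ and $g''$ are $\Order((1+|y|)^{-2})$.
Dirichlet's integral gives $\sum_{a\in\mathbb Z}g(y/2^a)=\frac12\mathrm{sign}(y)$.

A {\em scale} is a power of two $\Delta\in[1/(WK),W^2K]$; there are $\Order(L)$ scales.
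The bounds on $g$ give $\theta_q(y)=\frac12+\sum_\Delta f_\Delta(y)+\Order(1/(WK))$ for integers $y\in[0,2W]$.
Therefore, for any $n$ positive integer weights with sum at most $2W$,
\begin{equation}\label{scales}
H_i=\sum_\Delta T_i[f_\Delta]+\Order(1/(WK)).
\end{equation}

For a fixed scale and a {\em frequency} $t\in[1/4,1]$, we write
\[
v_j=w_j/\Delta,\quad u_j=e^{\ii tv_j}-1,\quad U=\sum_ju_j,\quad D=1+|U|,\quad \psi=\sum_j|u_j|^2,
\]
and $\Pi_x(p)=\prod_{j\neq x}(1+pu_j)$ for a player $x$.
By independence,
\begin{equation}\label{fourier}
T_x[f_\Delta]=\IM\int_{1/4}^1\gamma(t)\,u_xF_x\,dt,\qquad F_x=\int_0^{2/3}\chi(p)\Pi_x(p)\,dp,
\end{equation}
where $\gamma(t)=b(t)e^{-\ii t(q-1/2)/\Delta}/(\pi t)$ satisfies $|\gamma|\leq1$.
For every complex $u$ with $|1+u|\leq1$ and every $p\in[0,2/3]$,
\begin{equation}\label{disc}
|u|^2\leq-2\RE u,\qquad |1+pu|^2\leq1+2p(1-p)\RE u\leq e^{2p\RE u/3}.
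\end{equation}
In particular, $\psi\leq2D$.

Player $j$ is {\em small} if $v_j<1$ and {\em large} otherwise.
Let $m$ be the number of large players, and let $V=\sum_{j\text{ small}}v_j$.
A small player satisfies
\begin{equation}\label{small}
v_j/5\leq\IM u_j\leq|u_j|\leq v_j .
\end{equation}
Hence $V\leq5(|U|+\sqrt{m\psi})$, and so
\begin{equation}\label{ellone}
V^2=\Order(D^2+mD),\qquad \sum_j|u_j|\leq V+\sqrt{m\psi}.
\end{equation}

\section{Algorithm for Few Distinct Weights and its Analysis}\label{sec:few}

In this section the input consists of $n''$ distinct weights with their multiplicities, of total weight at most $2W$, and a quota in $[1,W]$.
We estimate $H$, with one value for each distinct weight.

A {\em level} is an interval $I=[\bar p/2,\bar p]$ with $\bar p\in\{2/3,1/3,1/6,\ldots\}$ and $\bar p\geq1/(WK)$.
Let $T^I_x$ denote $T_x$ with the integral restricted to $I$.
The values of $p$ below all levels contribute $\Order(1/(WK))$ to $T_x[f_\Delta]$.

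Put $\Lambda=12L$.
For a given scale and level, a frequency is {\em significant} if $\bar p\psi\leq\Lambda$.
At any other frequency, (\ref{disc}) gives
\begin{equation}\label{negligible}
|\Pi_x(p)|=\Order(e^{-\bar p\psi/12})=\Order(1/(WK))\qquad(p\in I,\ x\in N).
\end{equation}

\begin{description}
\item[\underline{Algorithm B1}]
\item[Step~0:] Set all $\widehat H_x:=0$. Perform Steps~1--3 for every scale $\Delta$ and level $I$, and then output $\widehat H$.
\item[Step~1:] Put $k:=1+\bar pm$ and $P:=\lceil K\sqrt k\rceil$. Choose $\alpha\in[1/P,2/P]$ uniformly at random.
\item[Step~2:] Search the grid $\alpha\mathbb Z\cap[1/4,1]$ for its significant points, as in Lemma~\ref{fast}. Let $\mathcal F$ be the set found.
\item[Step~3:] Add $\displaystyle\IM\sum_{t\in\mathcal F}\alpha\gamma(t)u_x\int_I\chi\Pi_x\,dp$ to each $\widehat H_x$.
\end{description}

The grid has about $K\sqrt k$ points.
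The next lemma shows that this is enough, and the one after it shows that we need to visit only about $K$ of them.

\begin{lemma}\label{grid}
Let $R_x$ be the expression in Step~3 with $\mathcal F$ replaced by the whole grid.
Then $\Exp\sum_{x\in N}|R_x-T^I_x[f_\Delta]|\lesssim1/K$.
\end{lemma}

\begin{proof}
If $\bar p\sum_{j\text{ small}}v_j^2>25\Lambda$, then no frequency is significant by~(\ref{small}), and~(\ref{negligible}) proves the lemma.
So assume that $\bar p\sum_{j\text{ small}}v_j^2\leq25\Lambda$.

In this proof we measure weights in units of $\Delta$.
Put $y_0=(q-1/2)/\Delta$ and $\tau=2\pi/\alpha$.
By Poisson summation, the error $e_x=R_x-T^I_x[f_\Delta]$ equals $T_x^I[h]$, where
\[
h(y)=\sum_{l\neq0}g(y-y_0+l\tau).
\]
Let $\omega(y)=\sum_{l\neq0}(1+|y-y_0+l\tau|)^{-2}$.
Then $\omega=\Order(1)$, and $h$ and $h''$ are $\Order(\omega(y))$ on $[y-1,y+1]$.
The period $\tau$ has density $\Order(1/P)$ on $[\pi P,2\pi P]$.
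Substituting $z=l\tau$ gives, for every $y$,
\[
\Exp_\alpha\,\omega(y)\leq\Order(1/P)\int_{\mathbb R}(1+|y-y_0+z|)^{-2}
\sum_{l:\ z/l\in[\pi P,2\pi P]}\frac1{|l|}\;dz=\Order(1/P).
\]
Thus $\mu(p)=\Exp_{S_p}\,\omega(v(S_p))$ satisfies $\Exp_\alpha\,\mu(p)=\Order(1/P)$.

For the large players we use the argument behind the level-1 inequality~\cite{OD}.
For suitable signs $\sigma_x$,
\[
\sum_{x\text{ large}}|\partial_xh(p)|=\frac{\Exp_{S_p}[h(v(S_p))Z]}{p(1-p)},\qquad
Z=\sum_{x\text{ large}}\sigma_x(1_{x\in S_p}-p).
\]
We always have $|Z|\leq W$.
By Bernstein's inequality, $|Z|=\Order(L\sqrt k)$ except with probability $(WK)^{-2}$.
So the left side is $\lesssim(\sqrt k\,\mu(p)+1/K)/p$.
Integrating over $I$ gives
\[
\Exp\sum_{x\text{ large}}|e_x|\lesssim\sqrt k/P+1/K\lesssim1/K .
\]

For a small player, Taylor's formula gives $\partial_xh(p)=v_x\Exp_{S_p}h'(v(S_p))+\Order(v_x^2\mu(p))$.
Hence $e_x=av_x+r_x$, where $a$ does not depend on $x$ and $\Exp\sum_{x\text{ small}}|r_x|=\Order(\Lambda/P)$.
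The terms $av_x$ all have the same sign, so
\[
\sum_{x\text{ small}}|e_x|\leq\Bigl|\sum_{x\in N}e_x\Bigr|+\sum_{x\text{ large}}|e_x|+2\sum_{x\text{ small}}|r_x|.
\]
Finally, $\sum_{x\in N}e_x=\int_I\chi(p)\frac{d}{dp}\Exp_{S_p}h(v(S_p))\,dp$.
An integration by parts shows that its expected absolute value is $\Order(1/P)$.
\end{proof}

\begin{lemma}\label{fast}
Steps~2 and~3 can be performed in expected time $\lesssim n''+K$, with the following guarantees.
Given $\alpha$, each significant grid point is missed with probability at most $2^{-L}$.
Each value in Step~3 is computed with error $\Order(1/(WK))$.
\end{lemma}

\begin{proof}
{\em Candidates.}
Grid points have the form $\ell\alpha$ with $1\leq\ell\leq P$.
We list candidates for $\ell$ in {\em boxes}
\[
\{a_1\ell_1+a_2\ell_2:\ a_1,a_2\in\mathbb Z,\ |a_1|\leq A_1,\ |a_2|\leq A_2\},
\]
where the size of a box is its number of pairs $(a_1,a_2)$.
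If $\bar pm\leq\Lambda$, then $P\lesssim K$, and the single box $\{-P,\ldots,P\}$ suffices.

Otherwise put $\eta=\sqrt{\Lambda/(\bar pm)}<1$.
At a significant frequency, at least half of the large players have $|u_x|^2\leq2\eta^2$.
Choose $L$ large players independently and uniformly.
With probability at least $1-2^{-L}$, one of them satisfies this inequality.
For that player and $\beta=\alpha v_x/(2\pi)$, the number $\ell\beta$ is within $\eta/2$ of an integer.

For each chosen player, compute a Gauss-reduced basis $z_1,z_2$ of the plane lattice
\[
\{(\ell/P,\ (\ell\beta-l)/\eta):\ \ell,l\in\mathbb Z\}.
\]
Such a basis satisfies $|a_1z_1+a_2z_2|\geq\frac{\sqrt3}2\max(|a_1z_1|,|a_2z_2|)$.
So every lattice point of length at most $\sqrt2$ has $|a_1|\leq2/|z_1|$ and $|a_2|\leq2/|z_2|$.
These bounds define a box that contains the required $\ell$.

All lattice points given by this box have length at most $4$.
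Its size is therefore at most the number of pairs $(\ell,l)$ with $|\ell|\leq4P$ and $|\ell\beta-l|\leq4\eta$.
For $\ell\neq0$, the number $\ell\beta$ is uniform on an interval of length at least $|\ell|/(2\pi P)$, because $v_x\geq1$.
So the expected number of such $l$ is at most $8\eta(1+2\pi P/|\ell|)$.
The expected size of the box is thus $\Order(1+\eta PL)\lesssim K$.

{\em Power sums.}
Put $d=6\Lambda$.
For each $r\leq d$, Lemma~\ref{nufft} in the Appendix computes $\sum_je^{\ii r\ell\alpha v_j}$ for all $\ell$ in a box at once.
The binomial theorem then gives $U_r=\sum_ju_j^r$ for all $r\leq d$, and $\psi=-2\RE U_1$.
We discard duplicates and points outside $[1/4,1]$.
Among the rest we keep every point with $\bar p\psi\leq\Lambda$ and no point with $\bar p\psi>2\Lambda$.
This is $\mathcal F$.

{\em The integral over $I$.}
Fix $t\in\mathcal F$.
The entire function $G(\zeta)=\prod_j(1+\zeta u_j)e^{-\zeta u_j}=\sum_aG_a\zeta^a$ has
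\[
G_0=1,\qquad aG_a=\sum_{r=2}^a(-1)^{r-1}U_rG_{a-r}.
\]
We have $\Pi_x(p)=e^{pU}G(p)/(1+pu_x)$, and the quotient $G(\zeta)/(1+\zeta u_x)$ is also entire.
Since $|(1+z)e^{-z}|\leq e^{|z|^2/2}$, this quotient is at most $e^{3+3\Lambda}$ in modulus on $|\zeta|=2\bar p$.
By Cauchy's estimate, its Taylor polynomial of degree $d$ has error at most $2^{-d}e^{3+3\Lambda}=\Order(e^{-\Lambda})$ on $I$.
As $|e^{pU}|\leq1$, we obtain
\[
\int_I\chi\Pi_x\,dp=\sum_{a+c\leq d}G_a(-u_x)^c\int_I\chi(p)p^{a+c}e^{pU}dp+\Order(e^{-\Lambda}).
\]
The function $\chi$ is a polynomial on $I$.
So the integrals on the right can be evaluated by parts if $|U|\geq1$, and by a power series otherwise.

The summand in Step~3 has now been written as $\sum_{r=0}^{d+1}c_r(t)e^{\ii rtv_x}$, with coefficients that do not depend on $x$.
Assign each $t\in\mathcal F$ to one position in one box.
For each $r$ and each box, the transposed form of Lemma~\ref{nufft} sums over $t$ for all $n''$ weights at once.

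{\em Precision.}
Fixed-point numbers with $L^{\Order(1)}$ bits suffice.
All intermediate values, and the reciprocals of all divisors, are at most $2^{L^{\Order(1)}}$, and the numerical computation has depth $L^{\Order(1)}$.
Errors therefore grow by a factor of at most $2^{L^{\Order(1)}}$.
The numbers $\alpha$, $\beta$ and $\eta$ are rounded to this precision, and the lattice is reduced in rational arithmetic.
The factors of two left in the thresholds $\eta/2$ and $2\Lambda$ absorb the rounding, and the bound on the box size changes by at most a constant factor.
\end{proof}

\begin{theorem}\label{B1}
Algorithm~B1 runs in expected time $\lesssim n''+K$, and $\Exp\|\widehat H-H\|_1\lesssim1/K$.
\end{theorem}

\begin{proof}
There are $\Order(L^2)$ pairs of a scale and a level.
For each pair, omitting grid points that are not significant costs $\Order(1/(WK))$ per player, by~(\ref{negligible}).
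Missed significant points cost $\Order(2^{-L})$ per player in expectation, since each summand is $\Order(\alpha)$.
The result follows from~(\ref{scales}) and Lemmas~\ref{grid} and~\ref{fast}.
\end{proof}

\section{Our Algorithm}\label{sec:ours}

We now reduce the number of distinct weights by sampling.
A {\em block} is an interval of consecutive players.
A {\em class} is the set of players whose weights lie in $[2^a,2^{a+1})$ for some integer $a$.
At a given scale, a {\em cell} is the set of players with $v_j\in[l,l+1)$ for some integer $l\geq1$.
Every class is entirely small or entirely large, and every cell lies in one class.

For a set $Y$ of large players, let $\nu_Y$ be the largest number of its members in one cell, and let $\psi_Y=\sum_{j\in Y}|u_j|^2$.
For a nonempty set $B$ of players, $\bar u_B$ is the mean of $u_j$ over $B$.

\begin{lemma}\label{blocks}
In deterministic time $\lesssim K$, we can partition $N$ into $\lesssim K$ blocks with the following properties.

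\noindent{\rm (1)} Every block $B$ is a singleton or satisfies $|B|\leq(\min B)/K$.

\noindent{\rm (2)} Every block lies in one class, and its weights differ by a factor of at most $1+1/K$.

\noindent{\rm (3)} At every scale, the large players can be divided into $\Order(L^2)$ {\em groups}.
Each group $Y$ lies in one class and is a union of blocks.
Each of these blocks is a singleton or has at most $|Y|/K$ players, and
\begin{equation}\label{variance}
\sum_{B\subseteq Y}\sum_{j\in B}|u_j-\bar u_B|^2=\Order\Bigl(\frac{|Y|}{\nu_YK}\,\psi_Y\Bigr)\qquad(1/4\leq t\leq1).
\end{equation}
\end{lemma}

\begin{proof}
Further cuts preserve all the properties, so we may treat them separately.
A cut at a given weight is located by binary search.

For (1), start blocks at $i_0=1$ and $i_{l+1}=i_l+\max(1,\lfloor i_l/K\rfloor)$.
This idea is due to Birg\'e~\cite{Birge}.
For (2), cut at the weights $2^a(1+l/K)$ with $0\leq a\leq L$ and $0\leq l<K$.
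Each of these uses $\Order(KL)$ cuts.

For (3), fix a scale and a class of large players.
Let $Z$ be this class, and repeat the following round while $Z$ is nonempty.
Mark every $\lceil|Z|/K\rceil$-th member of $Z$, and remove from $Z$ every cell that contains a mark.
Stop if fewer than half of the members were removed.
There are $\Order(L)$ rounds, and $\Order(KL)$ cells are removed.
We store $Z$ as a list of intervals, and we cut at both ends of each removed cell.

The final remainder, if it is nonempty, forms one group $Y$.
In the last round each of its cells had fewer than $|Z|/K<2|Y|/K$ members.
So $|Y|/(\nu_YK)\geq1/2$.
The left side of~(\ref{variance}) is always at most $\psi_Y$, and hence~(\ref{variance}) holds for this group.

The removed cells form $\Order(L)$ further groups, according to the value of $\lfloor\log_2(\text{size})\rfloor$.
Let such a group $Y$ consist of $r$ cells, so that $|Y|/\nu_Y\geq r/2$.
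Put $M=\lceil K/r\rceil$.
In each cell $C$ of $Y$, take a median weight $w^*=v^*\Delta$.
Cut on both sides of the players of weight $w^*$, and at the weights $w^*\pm2^a(1+l/M)$ with $0\leq a\leq L$ and $0\leq l<M$.
This makes $\Order(rML)\lesssim K$ cuts in $Y$.
Two players $j,j'$ in one block now satisfy $|u_j-u_{j'}|\leq|v_j-v_{j'}|\leq|v_j-v^*|/M$.

Any two players in one cell satisfy $|v_j-v_{j'}|\leq5|u_j-u_{j'}|$.
Also, a median is within one standard deviation of the mean.
Hence
\[
\sum_{j\in C}(v_j-v^*)^2\leq\frac1{|C|}\sum_{j,j'\in C}(v_j-v_{j'})^2
\leq50\sum_{j\in C}|u_j-\bar u_C|^2\leq50\,\psi_C .
\]
So the left side of~(\ref{variance}) is at most $50\psi_Y/M^2\leq50r\psi_Y/K$, as required.

Finally, in every group $Y$ we cut after every $\max(1,\lfloor|Y|/K\rfloor)$-th member, which adds $\Order(K)$ cuts per group.
There are $\Order(L)$ scales and $\Order(L)$ classes, so the number of cuts and the time are $\lesssim K$.
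\end{proof}

\begin{description}
\item[\underline{Algorithm B2}]
\item[Step~0:] Compute the blocks of Lemma~\ref{blocks}.
\item[Step~1:] Independently for each block $B$, choose a {\em representative} $\rho(B)\in B$ uniformly at random. Put $\tilde w_j:=w_{\rho(B)}$ for all $j\in B$.
\item[Step~2:] Run Algorithm~B1 on the weights $\tilde w$, with quota $q$ and with quota $W+1-q$. For each block, output the sum of the two estimates.
\end{description}

The vector $\tilde w$ is stored block by block, and its sum is at most $2W$.
Both quotas in Step~2 refer to the original total $W$.
The following is our stability theorem.

\begin{theorem}\label{stable}
For every integer $q\in[1,W]$, we have $\Exp\|H(q;\tilde w)-H(q;w)\|_1\lesssim1/K$.
\end{theorem}

\begin{proof}
A tilde marks a quantity computed from $\tilde w$.
Integrals with respect to $t$ are over $[1/4,1]$.

\smallskip\noindent
{\em (a) Reduction to one scale.}
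By monotonicity and Lemma~\ref{blocks}~(1),
\[
\sum_B\sum_{j\in B}|H_j-H_{\rho(B)}|\leq\frac1K\sum_{i<n}i\,(H_i-H_{i+1})\leq\frac1K .
\]
The vector $\tilde H$ is constant on blocks, and each representative keeps its weight.
By~(\ref{scales}) and~(\ref{fourier}), it suffices to prove at each scale that
\begin{equation}\label{goal}
\Exp\sum_B|B|\,\Bigl|\int\gamma\,u_{\rho(B)}\bigl(\tilde F_{\rho(B)}-F_{\rho(B)}\bigr)dt\Bigr|\lesssim\frac1K .
\end{equation}
The vectors $w$ and $\tilde w$ have the same large players.
Lemma~\ref{resonance}~(1) in the Appendix and~(\ref{ellone}) give
\begin{equation}\label{basic}
\int\frac mD\,dt\lesssim1,\qquad\int\frac m{\tilde D}\,dt\lesssim1,\qquad\int\frac{V^2}{D^2}\,dt\lesssim1 .
\end{equation}

\smallskip\noindent
{\em (b) Size of the perturbation.}
Put
\[
d_j=\tilde u_j-u_j,\qquad \Xi=\sum_jd_j=\tilde U-U,\qquad Q=\sum_j|d_j|^2 .
\]
A subscript on $\Xi$ or $Q$ restricts the sum to a set of players.
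The variables $\Xi_B=|B|(u_{\rho(B)}-\bar u_B)$ are independent and have mean zero.

Call a group $Y$ {\em resonant} at $t$ if $\psi_Y\leq|Y|$, and let $\mathcal R_Y$ be the set of these $t$.
This set does not depend on the sample.
If $t\notin\mathcal R_Y$, then $D\geq|Y|/2$.
Write $\Xi=\Xi'+\Xi''$, where $\Xi'$ is the sum over the small players and the resonant groups, and $\Xi''$ is the sum over the other groups.
We claim that
\begin{equation}\label{kappa}
\kappa=\frac{|\Xi'|}D+\frac{|\Xi''|^2}{D^2}+\sqrt{\frac Q{D^3}}
\quad\text{satisfies}\quad\Exp\int\kappa^2dt\lesssim\frac1{K^2}.
\end{equation}

Small players have $|d_j|\leq v_j/K$ by Lemma~\ref{blocks}~(2).
They contribute at most $V/K$ to $|\Xi'|$ and at most $V^2/K^2$ to $Q$.
By~(\ref{basic}), this is within the claimed bound.

For any group $Y$, Lemma~\ref{blocks}~(3) and $\psi_Y\leq2D$ give
\[
\tfrac12\Exp Q_Y\leq\Exp|\Xi_Y|^2=\sum_{B\subseteq Y}|B|\sum_{j\in B}|u_j-\bar u_B|^2
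=\Order\Bigl(\frac{|Y|^2D}{\nu_YK^2}\Bigr).
\]
Lemma~\ref{resonance}~(2) states that $\int_{\mathcal R_Y}dt/D\lesssim\nu_Y/|Y|^2$.
Hence $\Exp\int_{\mathcal R_Y}(|\Xi_Y|^2+Q_Y)D^{-2}dt\lesssim K^{-2}$.

Now let $t\notin\mathcal R_Y$.
If $|Y|<K$, all blocks of $Y$ are singletons and $\Xi_Y=Q_Y=0$.
Otherwise $Q_Y/D^3\leq4|Y|/D^3\leq32/K^2$.
Moreover, $|\Xi_B|\leq2|B|$, and the squares of these bounds, over the blocks that are not singletons, sum to at most $4|Y|^2/K\leq16D^2/K$.
Expanding the fourth moment gives $\Exp|\Xi_Y|^4\leq3(16D^2/K)^2$.
Since there are $\Order(L^2)$ groups, (\ref{kappa}) follows.

\smallskip\noindent
{\em (c) Linearization.}
Put $F^{(1)}_x=\int\chi(p)\,p\,\Pi_x(p)\,dp$.
We show that every representative $x$ satisfies
\begin{equation}\label{linear}
\bigl|\tilde F_x-F_x-\Xi''F_x^{(1)}\bigr|=\Order\bigl((D^{-1}+\tilde D^{-1})\,\kappa\bigr).
\end{equation}
We use Lemma~\ref{decay} in the Appendix.
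Deleting one or two players changes $1+|U|$ by at most a constant factor.
So that lemma gives $F_x=\Order(D^{-1})$, $\tilde F_x=\Order(\tilde D^{-1})$ and $F_x^{(1)}=\Order(D^{-2})$.
If $|\Xi|>D/2$, then $\kappa\geq1/16$ and $|\Xi''|/D\leq\sqrt\kappa\leq4\kappa$, and~(\ref{linear}) follows.

Suppose that $|\Xi|\leq D/2$.
For $s\in[0,1]$, put $u_j(s)=u_j+sd_j$ and
\[
J_r(s)=\int\chi(p)\,p^r\prod_{j\neq x}(1+pu_j(s))\,dp .
\]
Then $|1+u_j(s)|\leq1$ and $1+|U+s\Xi|\geq D/2$.
By~(\ref{disc}), $\sum_j|u_j(s)|^2\leq3D$.
Differentiate $J_r$, using $d_x=0$ and the identity
\[
\prod_{l\neq x,j}(1+pu_l(s))=\prod_{l\neq x}(1+pu_l(s))-pu_j(s)\prod_{l\neq x,j}(1+pu_l(s)).
\]
Lemma~\ref{decay} and the Cauchy-Schwarz inequality give
\[
J_r'(s)=\Xi\,J_{r+1}(s)+\Order\bigl(\sqrt{QD}\,D^{-r-3}\bigr)\qquad(r=0,1),
\]
and $J_2(s)=\Order(D^{-3})$.
Integrating first for $r=1$ and then for $r=0$ yields
\[
\tilde F_x-F_x-\Xi F_x^{(1)}=\Order\bigl((|\Xi|^2+\sqrt{QD})\,D^{-3}\bigr).
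\]
Here $|\Xi|^2\leq D|\Xi'|+|\Xi''|^2$, because $|\Xi|\leq D/2$.
Also $\Xi'F_x^{(1)}=\Order(|\Xi'|D^{-2})$.
This proves~(\ref{linear}).

Note that $\sum_B|B||u_{\rho(B)}|=\|\tilde u\|_1$.
By~(\ref{ellone}) for $\tilde w$, we have $\|\tilde u\|_1^2=\Order(\tilde D^2+m\tilde D)$.
Since $\tilde V\leq2V$ and $\Exp\tilde\psi=\psi$, we also have $\Exp\|\tilde u\|_1^2=\Order(D^2+mD)$.
By~(\ref{basic}) and~(\ref{kappa}), the contribution of the error term in~(\ref{linear}) to~(\ref{goal}) is at most a constant times
\[
\Bigl(\Exp\int\|\tilde u\|_1^2(D^{-1}+\tilde D^{-1})^2dt\Bigr)^{1/2}
\Bigl(\Exp\int\kappa^2dt\Bigr)^{1/2}\lesssim\frac1K .
\]

\smallskip\noindent
{\em (d) The linear term.}
It remains to bound the contribution of $\Xi''F_x^{(1)}$, where we need cancellation between frequencies.
We treat one group $Y$ at a time.
For each player $x$, define the nonrandom function
\[
A_x(y)=\int_{t\notin\mathcal R_Y}\gamma\,u_xF^{(1)}_xe^{\ii ty}\,dt .
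\]
The integrand is $\Order(|u_x|/(D|Y|))$, and $t\leq1$.
So Plancherel's theorem gives
\[
\int_{\mathbb R}(|A_x|^2+|A_x'|^2)\,dy=\Order\Bigl(\frac1{|Y|^2}\int\frac{|u_x|^2}{D^2}\,dt\Bigr).
\]

For a block $B'\subseteq Y$, let $\osc(B')$ be the diameter of the range of $A_x$ on the interval spanned by $\{v_j:j\in B'\}$.
Then $\osc(B')^2$ is at most a constant times the integral of $|A_x|^2+|A_x'|^2$ over that interval.
Indeed, if the interval has length at most one, this is the Cauchy-Schwarz inequality.
If it is longer, we bound $\max|A_x|^2$ on a unit subinterval that contains the maximum.
These intervals have disjoint interiors, because the weights are sorted.
Thus $\sum_{B'}\osc(B')^2$ obeys the last displayed bound.

We have
\[
\int_{t\notin\mathcal R_Y}\gamma\,u_xF_x^{(1)}\Xi_Y\,dt
=\sum_{B'\subseteq Y}\ \sum_{j\in B'}\bigl(A_x(v_{\rho(B')})-A_x(v_j)\bigr).
\]
The term for $B'$ is at most $(|Y|/K)\,\osc(B')$ in modulus.
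Condition on $\rho(B)=x$.
The terms with $B'\neq B$ remain independent with mean zero, and at most one other term is present.
The conditional expectation of the modulus of the sum is therefore at most
\[
\frac{2|Y|}K\Bigl(\sum_{B'\subseteq Y}\osc(B')^2\Bigr)^{1/2}
=\Order\Bigl(\frac1K\Bigl(\int\frac{|u_x|^2}{D^2}\,dt\Bigr)^{1/2}\Bigr).
\]
The factor $|B|$ in~(\ref{goal}) cancels the probability $1/|B|$ that $\rho(B)=x$.
So we only have to sum this bound over $x\in N$.
Treating large and small players separately and using~(\ref{basic}), we get
\[
\sum_{x\in N}\Bigl(\int\frac{|u_x|^2}{D^2}\,dt\Bigr)^{1/2}
\leq\Bigl(\int\frac{m\psi}{D^2}\,dt\Bigr)^{1/2}+\Bigl(\int\frac{V^2}{D^2}\,dt\Bigr)^{1/2}\lesssim1 .
\]
Summing over the $\Order(L^2)$ groups proves~(\ref{goal}).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $0<\varepsilon,\delta<1$.
Under Assumption~\ref{sorted}, a Monte Carlo algorithm with worst-case running time
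\[
\Order\Bigl(\frac1\varepsilon\,\log\frac2\delta\,\Bigl(\log\frac{2W}\varepsilon\Bigr)^{\Order(1)}\Bigr)
\]
outputs a partition of $N$ into intervals and one value for each interval, such that the vector $\widehat\varphi$ they define satisfies
\[
\Pr\Bigl[\frac12\sum_{i\in N}|\widehat\varphi_i-\varphi_i|<\varepsilon\Bigr]\geq1-\delta .
\]
\end{theorem}

\begin{proof}
By~(\ref{halves}), Lemma~\ref{blocks} and Theorems~\ref{B1} and~\ref{stable}, Algorithm~B2 has expected time $\lesssim K$ and expected $\ell_1$ error $\lesssim1/K$.
Take $K=\lceil\varepsilon^{-1}(C\log(2W/\varepsilon))^C\rceil$ with a large constant $C$, so that the expected error is at most $\varepsilon/80$.
Stop a run, with output zero, when it exceeds twenty times the bound on its expected time.
By Markov's inequality, a run has $\ell_1$ error at most $\varepsilon/4$ with probability at least $0.9$.
Call such a run good.

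Perform an odd number $M=\Order(\log(2/\delta))$ of independent runs.
They all have the same blocks, and we output the median value on each block.
By Hoeffding's inequality, at least $3M/4$ runs are good with probability at least $1-\delta$.
In that case, for each player $i$, at least $M/4$ good runs are at least as far from $\varphi_i$ as the median is.
Summing over $i$ gives $\|\widehat\varphi-\varphi\|_1\leq(4/M)\cdot M\varepsilon/4=\varepsilon$.
\end{proof}

Sorting and summing the weights first gives a result that needs no assumption on the input.

\begin{corollary}\label{unsorted}
For an arbitrary list of weights, an explicit vector $\widehat\varphi$ with the same guarantee can be computed in time $\widetilde{\Order}(n+\varepsilon^{-1}\log(2/\delta))$.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

The following bounds count only the weights that are read.
They hold for any output format and with unlimited computation.

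\begin{theorem}\label{lower}
Let $\varepsilon>0$ be sufficiently small.
Consider algorithms that approximate $\varphi$ to total variation distance less than $\varepsilon$ under Assumption~\ref{sorted}.

\noindent{\rm (1)} For every $n\geq1/\varepsilon$, an algorithm with success probability at least $2/3$ must read $\Omega(1/\varepsilon)$ weights in the worst case, even if $W=\Order(n/\varepsilon)$.

\noindent{\rm (2)} A deterministic algorithm must read $\Omega(1/\varepsilon^2)$ weights on some game with $W=\varepsilon^{-\Order(1)}$.
\end{theorem}

\begin{proof}
(1) Put $r=\lfloor1/(512\varepsilon)\rfloor$, $h=\lfloor n/(8r)\rfloor\geq n/(16r)$ and $q=30r$.
For each $c=1,\ldots,4r$, take $h$ players of weight $15r-c$.
For each $l=0,\ldots,r-1$, take a batch of $4h$ players whose weights $15r+a$ depend on a hidden bit.
If the bit is $0$, half of the batch has $a=4l+3$ and half has $a=4l+2$.
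If it is $1$, the two values are $4l+4$ and $4l+1$.
All remaining players have weight $11r-1$.
The sum $W$ and the positions of the batches in the sorted list do not depend on the bits.

No single player wins, and any three players win.
Let $\deg(i)$ be the number of winning pairs that contain $i$, and let $E$ be the number of losing pairs.
The deciding player is second or third, so
\[
\varphi_i=\frac{\deg(i)}{n(n-1)}+\frac{2\,(E-(n-1-\deg(i)))}{n(n-1)(n-2)}
=\frac{\deg(i)}{(n-1)(n-2)}+\frac{2(E-n+1)}{n(n-1)(n-2)}.
\]
A player of weight $15r+a$ has degree $4rh-1+ha$, and $E$ does not depend on the bits.
So flipping one bit changes the indices in its batch by at least $4h^2/n^2\geq1/(64r^2)$ in total, and leaves the other batches unchanged.

Suppose that the algorithm reads at most $r/2$ weights, and fix its random choices.
Pair each game with the game obtained by flipping the bits of all unread batches.
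The two games give the same output, and their indices are at $\ell_1$ distance at least $1/(128r)\geq4\varepsilon$.
So the algorithm fails on one of them.
Its success probability on uniformly random bits is therefore at most $1/2$.

\smallskip
(2) Let $r$ be a multiple of four, and put $h=4r^2$, $M=20r$ and $A=10r^2M$.
Take $r$ {\em big} players with weights $A+2jM$ for $j=1,\ldots,r$.
Add $h$ players of weight $M+1$ and $h$ players of weight $M-1$, so that $n=8r^2+r$.
Put $z=A+4rM$ and $q=z+M+1$.
We also allow the weights of some big players to be shifted by $\pm M/2$, which preserves the order.

Let players $x$ and $y$ have weights $M+1$ and $M-1$.
Integrating~(\ref{swap}) gives
\[
\varphi_x-\varphi_y=\frac1{n-1}\sum_{S\subseteq N\setminus\{x,y\},\ w(S)\in\{z,z+1\}}\binom{n-2}{|S|}^{-1}.
\]
Such a coalition $S$ contains exactly one big player $j$, and $s\leq5r=M/4$ other players.
Reducing $w(S)$ modulo $M$ shows that $j$ is not shifted.
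It then follows that $s=4r-2j$ and, since $s$ is even, that exactly $s/2$ of the others have weight $M+1$.
Thus each unshifted big player contributes to the sum the amount
\[
\frac{\binom{h-1}{s/2}^2}{\binom{n-2}{s+1}}
=\frac{\binom{h-1}{s/2}^2}{\binom{2h-2}s}\cdot\frac{\binom{2h-2}s}{\binom{n-2}s}\cdot\frac{s+1}{n-2-s},
\qquad 2r\leq s<4r .
\]
The first factor is the largest probability of a hypergeometric law with variance at most $r$.
By Chebyshev's inequality, it is $\Omega(r^{-1/2})$.
The second factor is at least $1-sr/(n-2)\geq1/2$, and the third is $\Omega(1/r)$.
So each contribution is $\Omega(r^{-3/2})$.

Suppose that the algorithm reads at most $r/2$ weights of the unshifted game.
Shift $r/4$ unread big players up and $r/4$ others down.
The sum $W$ and the output stay the same.
But $\varphi_x-\varphi_y$ drops by $\Omega(r^{-1/2}/n)$ for each of $h$ disjoint pairs $(x,y)$.
Hence the two index vectors are at $\ell_1$ distance $\Omega(r^{-1/2})$.
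For a suitable $r=\Theta(\varepsilon^{-2})$, this distance is at least $4\varepsilon$, and the algorithm fails on one of the two games.
\end{proof}

\section{Conclusion}

For sorted weights with known sum and $n\geq1/\varepsilon$, the time needed to approximate the S-S index in total variation distance is of order $1/\varepsilon$, up to powers of $\log(W/\varepsilon)$.
Thus the running time, and not only the number of samples, can be made essentially independent of the number of players.
Randomization is necessary for this rate.

We do not claim optimality when $n$ is much smaller than $1/\varepsilon$.
The factors $\log W$ become significant if the weights have very many digits.
We have not optimized the logarithmic factors or implemented the algorithm.

\section*{APPENDIX (Three Fourier lemmas)}

\begin{lemma}\label{decay}
Let $u_1,u_2,\ldots$ be finitely many complex numbers with $|1+u_j|\leq1$.
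Put $U=\sum_ju_j$, $D=1+|U|$ and $\Pi(p)=\prod_j(1+pu_j)$.
Then, for $r=0,1,2,3$,
\[
\int_0^{2/3}\chi(p)\,p^r\,\Pi(p)\,dp=\Order(D^{-r-1}).
\]
\end{lemma}

\begin{proof}
Put $A=1-\RE U$, so that $1\leq A\leq D$.
Let $\omega\in C^s[0,2/3]$ have all derivatives of order less than $s$ equal to zero at $2/3$.
We prove by induction on $s$ that, for all integers $r\geq\max(0,s-1)$,
\[
\Bigl|\int p^r\omega\,\Pi\,dp\Bigr|\leq C_{r,s,\omega}\,D^{-s}A^{s-r-1}.
\]
The lemma is the case $s=r+1$ and $\omega=\chi$.

By~(\ref{disc}), $|\Pi(p)|\leq e^{-p(A-1)/3}$.
This settles the case $s=0$, and also the case $|U|\leq1$.
Now let $s\geq1$ and $|U|>1$, and let $\Pi_j$ be the product without its $j$-th factor.
We have $U\Pi=\Pi'+p\sum_ju_j^2\Pi_j$.
Integration by parts gives
\[
U\!\int p^r\omega\,\Pi=-1_{r=0}\,\omega(0)-r\!\int p^{r-1}\omega\,\Pi-\!\int p^r\omega'\,\Pi
+\sum_ju_j^2\!\int p^{r+1}\omega\,\Pi_j .
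\]
Each of the four terms is at most a constant times $D^{1-s}A^{s-r-1}$.
For the first, note that $r=0$ forces $s=1$.
For the others, apply the induction hypothesis.
In the last term we also use $\sum_j|u_j|^2\leq2A$, and the fact that deleting a factor changes $A$ and $D$ by a factor of at most three.
Dividing by $|U|\geq D/2$ completes the induction.
\end{proof}

The next lemma bounds the set of frequencies at which $U$ is small.
Passing between such bounds and concentration functions is a classical technique; see Hal\'asz~\cite{Halasz}.

\begin{lemma}\label{resonance}
Fix a scale.

\noindent{\rm (1)} We have $\int_{1/4}^1(m/D)\,dt=\Order(L)$.

\noindent{\rm (2)} Let $Y$ be a nonempty set of large players in one class, and let $\mathcal R_Y$ be the set of $t\in[1/4,1]$ with $\psi_Y\leq|Y|$.
Then $\int_{\mathcal R_Y}dt/D=\Order(L\nu_Y/|Y|^2)$.
\end{lemma}

\begin{proof}
Let $X$ be a real random variable whose characteristic function has a nonnegative real part $\phi$.
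Fej\'er's kernel gives
\begin{equation}\label{fejer}
\int_0^1\phi\,dt\leq2\int_{-2}^2\Bigl(1-\frac{|t|}2\Bigr)\phi\,dt
=4\,\Exp\frac{\sin^2X}{X^2}=\Order\Bigl(\sup_y\Pr[y\leq X<y+1]\Bigr).
\end{equation}

Consider the process that starts at zero and, independently for each player $j$, makes jumps of size $v_j$ at rate one.
Let $Z$ be its position at an independent exponential time of rate $\lambda$.
The characteristic function of $Z$ is $\lambda/(\lambda-U)$.
Its real part is nonnegative for all real $t$, and is at least $1/4$ where $|U|\leq\lambda$.

Suppose that $m'\geq1$ players have $v_j\geq c$.
Once the process enters an interval $[y,y+c)$, a jump by any of these players takes it out permanently.
By the memoryless property,
\begin{equation}\label{exit}
\Pr[y\leq Z<y+c]\leq\lambda/m' .
\end{equation}

(1) We may assume that $m\geq1$.
Apply~(\ref{fejer}) with $X=Z$, and~(\ref{exit}) with $c=1$.
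The set of $t\in[0,1]$ with $|U|\leq\lambda$ then has measure $\Order(\lambda/m)$.
Since $1\leq D\leq2n+1$, we have $1/D\leq\sum_\lambda(2/\lambda)1_{|U|\leq\lambda}$, where $\lambda$ ranges over $\Order(L)$ powers of two.
This proves (1).

(2) The values $v_j$ with $j\in Y$ lie in $[c,2c)$ for some $c\geq1$.
Let $X_1$ and $X_2$ be independent uniform draws from these values, and put $X=Z+X_1-X_2$.
Then
\[
\phi(t)=\bigl|\Exp e^{\ii tX_1}\bigr|^2\,\RE\frac\lambda{\lambda-U}\geq0 .
\]
On $\mathcal R_Y$ we have $\RE\Exp e^{\ii tX_1}=1-\psi_Y/(2|Y|)\geq1/2$.
So $\phi\geq1/16$ at the points of $\mathcal R_Y$ with $|U|\leq\lambda$.

For $Z+X_1$ to lie in a given unit interval, $Z$ must lie in a given interval of length $2c$.
By~(\ref{exit}), this has probability at most $2\lambda/|Y|$.
Given $Z$, the variable $X_1$ falls in the required unit interval with probability at most $2\nu_Y/|Y|$.
Subtracting the independent variable $X_2$ preserves the resulting bound.
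By~(\ref{fejer}), the set of $t\in\mathcal R_Y$ with $|U|\leq\lambda$ has measure $\Order(\lambda\nu_Y/|Y|^2)$.
Summing over $\lambda$ as before proves (2).
\end{proof}

The last lemma is the standard nonuniform fast Fourier transform~\cite{DR,AD}.

\begin{lemma}\label{nufft}
Let $\mathcal A=\{a\in\mathbb Z^2:|a_1|\leq A_1,\ |a_2|\leq A_2\}$ with integers $A_1,A_2\geq0$.
Let $y_1,\ldots,y_M\in\mathbb R^2$ and $s\geq1$.
The matrix $(e^{\ii a\cdot y_j})_{a,j}$ is entrywise within $2^{-s}$ of a matrix that can be applied to a vector in $\Order(s^2(M+|\mathcal A|\log(2|\mathcal A|)))$ arithmetic operations.
The same holds for its transpose.
\end{lemma}

\begin{proof}
For $c=1,2$, let $n_c$ be the least power of two above $4A_c$.
Write $y_j=y_j'+y_j''$, where coordinate $c$ of $y_j'$ is the nearest multiple of $2\pi/n_c$.
Then $|a_cy''_{j,c}|\leq1$.
Replace each factor $e^{\ii a_cy''_{j,c}}$ by its Taylor polynomial of degree $\Order(s)$.
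Each of the $\Order(s^2)$ resulting terms is $e^{\ii a\cdot y_j'}$ times a function of $a$ and a function of $j$.
It can be applied, in either direction, by one fast Fourier transform of size $n_1\times n_2=\Order(|\mathcal A|)$.
\end{proof}

\end{document}
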